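# Pseudozeros and the conditioning of power series inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p(x)=1+b_1x+b_2x^2+\cdots$ have summable coefficients and no $\epsilon$-pseudozeros in the open unit disc. This article studies the worst $\infty$-norm condition number of the triangular system for the first $n+1$ coefficients of $1/p(x)$. That quantity is known to be bounded in $n$ exactly when $\epsilon>1/2$. We prove that it is asymptotic to $2\log n/\log\log n$ at $\epsilon=1/2$ and find the exact profile of the transition. For fixed $\epsilon<1/2$ it lies between two powers of $n$ with exponents in $(0,1/2)$. Both exponents are $1/2-\Theta(\epsilon)$ as $\epsilon\to0$, and they agree to leading order as $\epsilon\to1/2$. The lower bounds come from real polynomials of degree at most $n$ and survive every row scaling.

## 1 Introduction

Let $p(x)=1+b_1x+b_2x^2+\cdots$ have inverse $q(x)=1+c_1x+c_2x^2+\cdots$. The vector $C_n=(1,c_1,\ldots,c_n)^T$ solves $T_nC_n=\mathbf e_1$, where $T_n$ is the lower triangular Toeplitz matrix with first column $(1,b_1,\ldots,b_n)^T$. With $b_0=c_0=1$, its condition number is
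$$
\kappa_n(p)=\|T_n\|_\infty\|T_n^{-1}\|_\infty=\sum_{k=0}^n|b_k|\,\sum_{k=0}^n|c_k|.
$$
Skeel's condition number $\operatorname{cond}(T_n)=\|\,|T_n^{-1}|\,|T_n|\,\|_\infty$ is at most $\kappa_n(p)$ and is unchanged by row scaling.

Navarrete and Viswanath [5] bound the errors of inversion in terms of $|T_n^{-1}|$ and $|T_n|$. They also relate these errors to pseudozeros, although the bound they obtain that way is pessimistic. In discussing the work of Stewart [11], they argue that a series without zeros in the unit disc gives a rank-revealing matrix with condition number $O(1)$. We ask how far these observations can be improved to a bound that depends only on how well the pseudozeros avoid the disc.

Assume $\sum|b_k|<\infty$, and let $|p|$ be the series with coefficients $|b_k|$. A point $z$ is an $\epsilon$-pseudozero if $|p(z)|\le\epsilon|p|(|z|)$ [4, 5]. The *margin* of $p$ is the least $\epsilon$ at which a pseudozero appears in the closed unit disc. By the minimum modulus principle, it equals
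$$
\epsilon(p)=\min_{|z|\le1}|p(z)|\big/|p|(1).
$$
The best bound on the condition number in terms of the margin is
$$
K_n(\epsilon)=\sup\{\kappa_n(p):\epsilon(p)\ge\epsilon\},\qquad 0<\epsilon<1,
$$
where complex coefficients are allowed.

If $\epsilon(p)\ge\epsilon$, the 2-norm condition number of $T_n$ is at most $1/\epsilon$, and the Cauchy–Schwarz inequality gives $K_n(\epsilon)\le\sqrt{n+1}/\epsilon$. Wiener's lemma shows that $\kappa_n(p)$ is bounded for each such $p$, but the bound need not be uniform. Nikolski [6], following work of Shapiro [9], showed that $\sup_nK_n(\epsilon)$ is $1/(2\epsilon-1)$ for $\epsilon>1/2$ and is infinite otherwise. For recent work on such uniform bounds, see [8]. The finite-dimensional results in [7, 12] concern other norms and hypotheses. We know of no earlier determination of the rate at which $K_n(\epsilon)$ grows.

Put $\ell_n=2\log n/\log\log n$. We prove that $K_n(1/2)\sim\ell_n$. More generally,
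$$
K_n(\epsilon_n)\sim\frac{e^t-1}{t}\,\ell_n\qquad\text{if }(1-2\epsilon_n)\ell_n\to t\in\mathbb R,\tag{1.1}
$$
where the fraction is $1$ at $t=0$. For fixed $0<\epsilon<1/2$, let $\alpha_-(\epsilon)$ and $\alpha_+(\epsilon)$ be the lower and upper limits of $\log K_n(\epsilon)/\log n$. We prove that $\alpha_-(\epsilon)>0$, that
$$
\frac12-\frac{\epsilon}{1-\epsilon}\le\alpha_-(\epsilon)\le\alpha_+(\epsilon)\le\frac12-\frac2\pi\arctan\epsilon,\tag{1.2}
$$
and that
$$
\alpha_\pm(\epsilon)\sim\frac{2(1-2\epsilon)}{\log\bigl(1/(1-2\epsilon)\bigr)}\qquad\text{as }\epsilon\uparrow1/2.\tag{1.3}
$$
We do not determine the exact exponent at a fixed $\epsilon<1/2$.

In Section 2, we construct the examples. The starting point is the classical fact that $e^{if}$ can have a large coefficient sum when $f$ is a real trigonometric polynomial [3]. The work lies in reaching a real polynomial in one variable with almost no loss in margin or degree.

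In Section 3, we prove the upper bounds. Section 3.1 adapts the interpolation argument of Shneiberg [10]. The sharp constants in (1.1) and (1.3) need the different argument of Section 3.2, which compares a loss of entropy with a quadratic expression in square roots, in the spirit of the Stroock–Varopoulos inequality [13]. Section 3.4 explains which errors are affected by the growth of $K_n$.

## 2 Polynomials with large inverses

In this section, $\|f\|_1$ denotes the sum of the magnitudes of the coefficients of a Laurent polynomial $f$. Fix $a\ge1/2$ and an integer $d\ge2$. On the torus $|z_1|=\cdots=|z_d|=1$, define
$$
A(z)=\frac a{2d}\sum_{j=1}^d\bigl(z_j-z_j^{-1}\bigr),\qquad Q(z)=\frac1{1-A(z)}=\sum_{k\in\mathbb Z^d}Q_kz^k.
$$
The function $A$ is purely imaginary, and $|A|\le\|A\|_1=a$. The Bessel functions satisfy $e^{\tau(z-1/z)/2}=\sum_iJ_i(\tau)z^i$ and $\sum_iJ_i(\tau)^2=1$. Since $Q=\int_0^\infty e^{-v}e^{vA}\,dv$, we have
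$$
Q_k=\frac da\int_0^\infty e^{-d\tau/a}\prod_{j=1}^dJ_{k_j}(\tau)\,d\tau.\tag{2.1}
$$

### 2.1 Reduction to one variable

Let $\Omega\subset\mathbb Z^d$ be finite and nonempty, and let $0<\mu\le1/2$. We shall transfer the coefficients $Q_k$, $k\in\Omega$, to the inverse of a polynomial whose degree is not much greater than $|\Omega|$.

The first step introduces a variable $w$ that occurs only with nonnegative powers. Put $s=\lceil e^{2a/\mu}\rceil$ and
$$
h(w)=\Bigl(\sum_{j=1}^s\frac1j\Bigr)^{-1}\sum_{j=1}^s\frac{w^j}j.
$$
Then $h(0)=0$ and $h(1)=\|h\|_1=1$. The classical bound $|\sum_{j\le s}j^{-1}\sin j\theta|<2$ gives $|\operatorname{Im}h|\le\mu/a$ in the closed unit disc. Because $A$ is imaginary,
$$
\operatorname{Re}\bigl(1-h(w)A(z)\bigr)\ge1-\mu\qquad(|w|\le1).\tag{2.2}
$$

Let $\varrho=1/(12as)$. For $|w|\le1+\varrho$ we have $|h'(w)|\le3s$, and hence $|1-h(w)A(z)|\ge1/4$. Expand
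$$
\frac1{1-h(w)A(z)}=\sum_{l\ge0}Q^{(l)}(z)w^l.
$$
Cauchy's estimate gives $|Q^{(l)}|\le4(1+\varrho)^{-l}$ on the torus. Also, $Q^{(l)}$ is a polynomial in $A$ of degree at most $l$, so its monomials $z^k$ satisfy $\sum_j|k_j|\le l$. Set
$$
L=\bigl\lceil(2/\varrho)\log(4|\Omega|/\varrho)\bigr\rceil,\qquad\tilde Q=\sum_{l\le L}Q^{(l)}.
$$
Taking $w=1$ shows that $|Q-\tilde Q|\le(4/\varrho)(1+\varrho)^{-L}\le1/|\Omega|$ on the torus. Therefore
$$
\sum_{k\in\Omega}|\tilde Q_k|\ge\sum_{k\in\Omega}|Q_k|-1.\tag{2.3}
$$

The second step reduces the number of variables by random linear hashing, as in [1]. Let $G=\lceil|\Omega|/\mu\rceil$ and choose $\xi$ uniformly from $\{0,\ldots,G-1\}^d$. If $k\ne k'$, the event $\xi\cdot k=\xi\cdot k'$ has probability at most $1/G$. Let $\Omega'$ consist of those $k\in\Omega$ that share the value $\xi\cdot k$ with no other member of $\Omega$. Each $k\in\Omega$ belongs to $\Omega'$ with probability at least $1-\mu$. We may therefore fix $\xi$ so that
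$$
\sum_{k\in\Omega'}|\tilde Q_k|\ge(1-\mu)\sum_{k\in\Omega}|\tilde Q_k|.\tag{2.4}
$$

Terms from outside $\Omega$ could still cause cancellation. To prevent this, choose $\zeta$ uniformly from $\{0,\ldots,2L\}^d$, and put
$$
U(x,y)=\tilde Q(x^{\xi_1}y^{\zeta_1},\ldots,x^{\xi_d}y^{\zeta_d}),\qquad\omega=e^{2\pi i/(2L+1)}.
$$
Let $\Xi_k$ be the coefficient of $x^{\xi\cdot k}$ in $U(x,\omega)$. Distinct exponent vectors of $\tilde Q$ are incongruent modulo $2L+1$. Thus $\mathbb E[\Xi_k\omega^{-\zeta\cdot k}]=\tilde Q_k$ whenever $\tilde Q_k\neq0$, and $\mathbb E|\Xi_k|\ge|\tilde Q_k|$. The values $\xi\cdot k$ are distinct on $\Omega'$, so we may fix $\zeta$ such that
$$
\|U\|_1\ge\|U(\cdot,\omega)\|_1\ge\sum_{k\in\Omega'}|\tilde Q_k|.\tag{2.5}
$$

The last step is a Kronecker substitution. The exponents of $x$ in $U$ have magnitude less than $LG$, so setting $y=x^{2LG}$ merges no monomials. This replaces $z_j$ by $x^{e_j}$, where
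$$
0\le e_j=\xi_j+2LG\zeta_j<D:=(4L^2+1)G.
$$
Write $x^e=(x^{e_1},\ldots,x^{e_d})$ and $P=(2L+2)D$, and define
$$
p(x)=1-h(x^P)A(x^e).
$$
This is a real polynomial with constant term $1$ and $\|p\|_1\le1+a$. By (2.2), $\operatorname{Re}p\ge1-\mu$ on the unit circle, and hence in the disc.

The inverse of $p$ is $\sum_lx^{lP}Q^{(l)}(x^e)$. The exponents in the $l$-th term lie in $[l(P-D),l(P+D)]$. For $l\le L$, this interval ends before any later one begins. With $n_0=L(P+D)$, it follows from (2.3)–(2.5) that
$$
\Sigma:=\sum_{k\le n_0}|c_k|=\sum_{l\le L}\|Q^{(l)}(x^e)\|_1\ge\|U\|_1\ge(1-\mu)\sum_{k\in\Omega}|Q_k|-1.
$$

Since $s\le L$, the degree of $p$ is at most $n_0$. For $n\ge2n_0$ we obtain
$$
\operatorname{cond}(T_n)=\sum_{i+j\le n}|c_i||b_j|\ge\|p\|_1\Sigma\ge2\Sigma-1.
$$
The last inequality holds because the recurrence for $c_k$ gives $\Sigma\le1+(\|p\|_1-1)\Sigma$. Finally, $n_0\le25L^4G$ and $\log L\le\log\log(3|\Omega|)+O(a/\mu)$. We have proved the following theorem.

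**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Let $a\ge1/2$, $d\ge2$, $0<\mu\le1/2$, and let $\Omega\subset\mathbb Z^d$ be finite and nonempty. If*
$$
\log n\ge\log|\Omega|+4\log\log(3|\Omega|)+C_0a/\mu,\tag{2.6}
$$
*then there is a real polynomial $p$ of degree at most $n$, with $p(0)=1$ and $\operatorname{Re}p\ge1-\mu$ in the unit disc, such that*
$$
\epsilon(p)\ge\frac{1-\mu}{1+a},\qquad\operatorname{cond}(T_n)\ge2(1-\mu)\sum_{k\in\Omega}|Q_k|-3.
$$

### 2.2 Margins below $1/2$

For $0<\alpha<1/2$, define
$$
\Gamma(\alpha)=\sup_{\tau>0}\frac{1-\alpha}{\tau}\log\sum_{i\in\mathbb Z}|J_i(\tau)|^{1/(1-\alpha)}.
$$
For a probability vector $\pi$ on $\mathbb Z$ with entropy $H(\pi)=-\sum\pi_i\log\pi_i$, Jensen's inequality gives
$$
F(\pi,\tau):=(1-\alpha)H(\pi)+\sum_i\pi_i\log|J_i(\tau)|\le(1-\alpha)\log\sum_i|J_i(\tau)|^{1/(1-\alpha)}.\tag{2.7}
$$
Equality holds when $\pi_i$ is proportional to $|J_i(\tau)|^{1/(1-\alpha)}$.

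Suppose $0<\epsilon<1/2$ and $\Gamma(\alpha)>\epsilon/(1-\epsilon)$. By truncating and approximating the optimal $\pi$, we find $\tau_0>0$, a number $1<a<(1-\epsilon)/\epsilon$, and a finitely supported rational $\pi$ such that
$$
F(\pi,\tau_0)>\tau_0/a.
$$
In particular, $H(\pi)>0$. Fix $0<\mu\le1/2$ with $(1-\mu)/(1+a)\ge\epsilon$.

Choose $d_0$ so that every $d_0\pi_i$ is an even integer, and let $d$ run through the multiples of $d_0$. Let $\Omega$ consist of the vectors $k$ in which each value $i$ occurs exactly $d\pi_i$ times. Stirling's formula gives $\log|\Omega|=dH(\pi)+o(d)$.

For $k\in\Omega$, every Bessel function occurs in (2.1) to an even power. The integrand is therefore nonnegative, and it is the same for all such $k$. Restricting the integral to arbitrarily small neighborhoods of $\tau_0$ gives
$$
\log Q_k\ge d\Bigl(\sum_i\pi_i\log|J_i(\tau_0)|-\frac{\tau_0}a-o(1)\Bigr).
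$$
Consequently,
$$
\log\sum_{k\in\Omega}Q_k\ge d\Bigl(\alpha H(\pi)+F(\pi,\tau_0)-\frac{\tau_0}a-o(1)\Bigr).
$$
Given a large $n$, take the largest multiple $d$ for which (2.6) holds. Then $\log n=dH(\pi)+o(d)$, and Theorem 2.1 yields the next result.

**Theorem 2.2.** *Let $\epsilon,\alpha\in(0,1/2)$ satisfy $\Gamma(\alpha)>\epsilon/(1-\epsilon)$. For every sufficiently large $n$, there is a real polynomial of degree at most $n$ with margin at least $\epsilon$ and $\operatorname{cond}(T_n)\ge n^\alpha$.*

We need two estimates of $\Gamma$. First take $\tau=1$ and $\pi_i=J_i(1)^2$ in (2.7), so that $F=(1/2-\alpha)H(\pi)$. The values $J_0(1)\approx0.76520$, $J_1(1)\approx0.44005$, and $J_2(1)\approx0.11490$ show that the terms $|i|\le2$ contribute more than $1.06$ to $H(\pi)$. Hence
$$
\Gamma(\alpha)>1/2-\alpha.\tag{2.8}
$$

Next, the alternating series for $J_0$ and $J_1$ give
$$
J_0(\tau)\ge1-\frac{\tau^2}4,\qquad J_1(\tau)\ge\frac\tau2\Bigl(1-\frac{\tau^2}4\Bigr)\qquad(0\le\tau\le2).\tag{2.9}
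$$
At $\tau=\alpha$, the terms $i=0,\pm1$ in the sum defining $\Gamma$ add up to at least $1+\alpha-\alpha^2\log(1/\alpha)-O(\alpha^2)$. Thus, as $\alpha\to0$,
$$
\Gamma(\alpha)\ge1-\alpha\log(1/\alpha)-O(\alpha).\tag{2.10}
$$

### 2.3 Margins near $1/2$

Suppose $k\in\{0,\pm1\}^d$ has $i$ nonzero entries. Up to a sign independent of $\tau$, the product in (2.1) is $J_0^{d-i}J_1^i$. We have
$$
J_0(\tau)^{d-i}J_1(\tau)^i\ge(\tau/2)^i(1-d\tau^2/4)\qquad(\tau\ge0).
$$
For $\tau\le2$, this follows from (2.9) and Bernoulli's inequality. For $\tau>2$, the right side is at most $-1$. Integration gives
$$
|Q_k|\ge i!\Bigl(\frac a{2d}\Bigr)^i\Bigl(1-\frac{a^2(i+1)(i+2)}{4d}\Bigr).\tag{2.11}
$$

Now let $(1-2\epsilon_n)\ell_n\to t$. Fix $0<\eta<1$ and choose
$$
N=\Bigl\lfloor\frac{(1-\eta)\ell_n}2\Bigr\rfloor,\quad d=\lceil N^2\log N\rceil,\quad\mu=\frac1{N\sqrt{\log N}},\quad a=\frac{1-\mu}{\epsilon_n}-1.
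$$
Then $N(a-1)\to(1-\eta)t$. Let $\Omega$ consist of the vectors in $\{0,\pm1\}^d$ with at most $N$ nonzero entries. We have
$$
\log|\Omega|\le N\log(2ed/N)=(1-\eta+o(1))\log n,\qquad1/\mu=o(\log n),
$$
so (2.6) holds for large $n$.

There are $2^i\binom di$ vectors with $i$ nonzero entries, and $i!\binom di\ge d^i(1-i^2/d)$. Since $N^2/d\to0$, (2.11) gives
$$
\sum_{k\in\Omega}|Q_k|\ge(1-o(1))\sum_{i=0}^Na^i=(1+o(1))\,N\,\frac{e^{(1-\eta)t}-1}{(1-\eta)t}.
$$
We apply Theorem 2.1 and let $\eta$ tend to zero.

**Theorem 2.3.** *If $(1-2\epsilon_n)\ell_n\to t\in\mathbb R$, there are real polynomials of degree at most $n$ with margin at least $\epsilon_n$ and*
$$
\operatorname{cond}(T_n)\ge(1-o(1))\frac{e^t-1}t\,\ell_n.
$$

## 3 Upper bounds and numerical errors

Throughout this section, $\epsilon(p)\ge\epsilon$, $n\ge1$, and $m=\sum_{j\le n}|b_j|$. We write $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=0$. Since $\|T_n^{-1}\|_2\le\max_{|z|\le1}|q(z)|$ and $p(0)=1$,
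$$
\|T_ng\|_2\ge\epsilon m\|g\|_2\quad\text{for all }g,\qquad1\le m\le1/\epsilon.\tag{3.1}
$$
Both upper bounds come from applying (3.1) to a nonlinear function of $C_n$.

### 3.1 A bound for every margin

Let $0<\alpha<1/2$, $r=1/(1-\alpha)$, and $g_k=\operatorname{sgn}(c_k)|c_k|^{r/2}$ for $0\le k\le n$. For $1\le k\le n$, define
$$
\Phi_k(z)=\sum_{j=0}^kb_j\operatorname{sgn}(c_{k-j})|g_{k-j}|^z,\qquad v_k=\Bigl(\frac1m\sum_{j=0}^k|b_j||g_{k-j}|^2\Bigr)^{1/2},
$$
omitting terms with $c_{k-j}=0$. Then $\Phi_k(1)=(T_ng)_k$ and $\Phi_k(2/r)=(T_nC_n)_k=0$.

If $v_k>0$, Hölder's inequality shows that $\Phi_k(z)/(mv_k^z)$ has modulus at most $1$ in the strip $0\le\operatorname{Re}z\le2$. The map $z\mapsto\tan(\pi(z-1)/4)$ takes the open strip onto the unit disc. It sends $1$ to $0$ and $2/r$ to
$$
\vartheta=\tan\bigl(\pi(1-2\alpha)/4\bigr).
$$
The Schwarz lemma gives $|(T_ng)_k|\le\vartheta mv_k$, which is also true when $v_k=0$.

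Since $\sum v_k^2\le\|g\|_2^2$ and $(T_ng)_0=1$, (3.1) implies
$$
\epsilon^2m^2\|g\|_2^2\le1+\vartheta^2m^2\|g\|_2^2.
$$
Hölder's inequality gives $\|C_n\|_1\le(n+1)^\alpha\|g\|_2^{2/r}$. Using $m\ge1$ and $1<r<2$, we reach the following bound.

**Theorem 3.1.** *If $\frac12-\frac2\pi\arctan\epsilon<\alpha<\frac12$, then*
$$
K_n(\epsilon)\le\frac{(n+1)^\alpha}{\epsilon^2-\tan^2\bigl(\pi(1-2\alpha)/4\bigr)}.
$$

### 3.2 Entropy analysis near the threshold

When $\epsilon$ is near $1/2$, each $c_k$ is nearly a signed average of earlier coefficients. We shall show that (3.1) forces such averaging to lose a large amount of entropy, while the total available to be lost is small.

Put $\beta=1/\epsilon-2$ and fix $0<\eta\le1/2$. Let $M$ be large, assume $|\beta|\le1/M$, and set
$$
\Lambda=(1-\eta)\log M,\qquad\alpha=\beta/\Lambda.
$$
Here $|\alpha|\le1/M$, and $\alpha$ may be zero or negative. The symbols $O$ and $o$ refer to $M\to\infty$, uniformly in $n$, $p$, and $\beta$. For $x\ge0$ and complex $z$, define
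$$
\lambda(x)=\int_1^{\max(1,x)}y^{\alpha-1}\,dy,\qquad\phi(x)=x\bigl(M+\lambda(x)\bigr),
$$
$$
\chi(x)=x\bigl(1+\alpha\lambda(x)\bigr)=x\max(1,x)^\alpha,\qquad\psi(z)=\operatorname{sgn}(z)\sqrt{\chi(|z|)}.
$$
The function $\phi$ is increasing and convex, $\chi(x)/x^2$ is decreasing, and
$$
x\phi'(x)\ge\phi(x)\ge M\chi(x).\tag{3.2}
$$
Finally, put
$$
R=\frac M{\log^4M},\qquad\nu=R^{(\alpha-1)/2}\sim\frac{\log^2M}{\sqrt M},\qquad V=\lambda(R)-1\sim\log M.
$$

**One average.** Let $W$ be a complex random variable with finitely many values. Write $z=\mathbb EW$ and $\Delta=\mathbb E\phi(|W|)-\phi(|z|)\ge0$. We claim that
$$
|\psi(z)-\mathbb E\psi(W)|^2\le\Bigl(1-\nu+\frac7{\sqrt M}\Bigr)\chi(|z|)+\Bigl(\frac\nu V+\frac7{\sqrt M}\Bigr)\Delta+4.\tag{3.3}
$$
If $|z|\le1$, then by (3.2) the left side is at most $2+2\mathbb E\chi(|W|)\le4+2\Delta/M$, and the claim follows.

Suppose $|z|>1$. Write $W=zXe^{i\theta}$ with $X\ge0$, and put
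$$
\delta=\frac{\Delta}{\chi(|z|)},\qquad\rho=\frac{1+\delta}M,\qquad Y=\sqrt{\frac{\chi(|z|X)}{\chi(|z|)}}.
$$
Since $\mathbb E[X\cos\theta]=1$, we have $\mathbb EX-1=\mathbb E[X(1-\cos\theta)]\ge0$. The quantity
$$
\phi(|z|X)-\phi(|z|)-|z|\phi'(|z|)(X-1)
$$
is nonnegative by convexity. For $X\ge1$ it equals $\chi(|z|)I(X)$, where $I(X)=X\lambda(X)-X+1$. Taking expectations and using (3.2) gives
$$
\mathbb E[I(X);X\ge1]+M(\mathbb EX-1)\le\delta.\tag{3.4}
$$

We next compare $Y^2$ with $X$. If $\alpha\ge0$, then $Y^2-X$ can be positive only for $X>1$, where it equals $\alpha X\lambda(X)\le(I(X)+X)/M$. If $\alpha<0$, it can be positive only for $X<1$, where it is at most $X^{1+\alpha}-X\le|\alpha|$. In either case, (3.4) gives $\mathbb E(Y^2-X)_+\le\rho$. It also gives $\mathbb EX-1\le\rho$. Therefore
$$
\mathbb EY^2\le1+2\rho,\qquad\mathbb E[Y^2(1-\cos\theta)]\le3\rho.
$$
By the Cauchy–Schwarz inequality, $\mathbb E[Y(1-\cos\theta)]\le\sqrt{6\rho}$.

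For $X\le R$ we have $Y\ge\nu X$, because $\chi(x)/x^2$ decreases. For $X>R$ we have $I(X)\ge VX$. Thus (3.4) and $\mathbb EX\ge1$ imply
$$
\mathbb EY\ge\nu\,\mathbb E[X;X\le R]\ge\nu(1-\delta/V).
$$
Now $(1-\mathbb EY)^2$ is at most $1-\mathbb EY$ if $\mathbb EY\le1$, and at most $2\rho$ otherwise. Hence
$$
\begin{aligned}
|1-\mathbb E[Ye^{i\theta}]|^2&\le(1-\mathbb EY)^2+2\mathbb E[Y(1-\cos\theta)]\\
&\le1-\nu+\nu\delta/V+2\rho+2\sqrt{6\rho}.
\end{aligned}
$$
The last two terms add up to at most $7(1+\delta)/\sqrt M$. Multiplying by $\chi(|z|)$ proves (3.3).

**Summation over the coefficients.** If $m\le2-1/M$, the recurrence for $c_k$ gives $\|C_n\|_1\le M$. Assume instead that $m>2-1/M$, so that $\epsilon m\ge1-1/M$.

Put $S=1+\beta$, $B=nM$, and $f_k=Bc_k$ for $0\le k\le n$. By (3.1), $\sum_{j=1}^n|b_j|\le S$. Let $W_k$ equal $-S\operatorname{sgn}(b_j)f_{k-j}$ with probability $|b_j|/S$, for $1\le j\le k$, and let it equal zero with the remaining probability. Then $W_0=0$, and $\mathbb EW_k=f_k$ for $k\ge1$. Define
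$$
\mathcal X=\sum_{k=0}^n\chi(|f_k|),\qquad\mathcal D=\sum_{k=1}^n\bigl(\mathbb E\phi(|W_k|)-\phi(|f_k|)\bigr).
$$

Let $g_k=\psi(Sf_k)$ and
$$
v_k=\psi(f_k)-\mathbb E\psi(W_k)=\psi(f_k)+\frac1S\sum_{j=1}^kb_jg_{k-j}.
$$
Both $S$ and the ratios $\psi(f_k)/g_k$, for $f_k\ne0$, are $1+O(1/M)$. Consequently $\|v-T_ng\|_2=O(1/M)\|g\|_2$, and (3.1) gives
$$
\|v\|_2^2\ge(1-O(1/M))\mathcal X.
$$
On the other hand, (3.3) and $|v_0|^2=\chi(B)$ give
$$
\|v\|_2^2\le\Bigl(1-\nu+\frac7{\sqrt M}\Bigr)\mathcal X+\Bigl(\frac\nu V+\frac7{\sqrt M}\Bigr)\mathcal D+\nu\chi(B)+4n.
$$
Since $M^{-1/2}=o(\nu/V)$ and $4n/\nu\le B$, comparison of the two bounds yields
$$
(1-o(1))\,\mathcal X\log M\le\mathcal D+2(\chi(B)+B)\log M.\tag{3.5}
$$

To bound $\mathcal D$ from above, note that each $f_k$ is used in $W_1,\ldots,W_n$ with total probability at most $1$. Also,
$$
\phi(Sx)-\phi(x)=\beta\phi(x)+Sx\bigl(\lambda(Sx)-\lambda(x)\bigr)\le\beta\phi(x)+O(1/M)\chi(x).
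$$
Therefore
$$
\mathcal D\le\phi(B)+\sum_{k=0}^n\bigl(\phi(S|f_k|)-\phi(|f_k|)\bigr)\le\phi(B)+\beta\sum_{k=0}^n\phi(|f_k|)+O(1/M)\mathcal X.
$$
For $M$ sufficiently large in terms of $\eta$, substitution in (3.5) gives
$$
\sum_{k=0}^n\bigl(\Lambda\chi(|f_k|)-\beta\phi(|f_k|)\bigr)\le\phi(B)+2(\chi(B)+B)\log M.
$$
The choice $\alpha=\beta/\Lambda$ makes
$$
\Lambda\chi(x)-\beta\phi(x)=(\Lambda-\beta M)x\ge(\Lambda-1)x.
$$
We divide by $(\Lambda-1)B$ and use $m\le2+\beta$. Including the case $m\le2-1/M$, we have the following theorem.

**Theorem 3.2.** *For each $0<\eta\le1/2$ there is an $M_0$ with the following property. Suppose $M\ge M_0$ and $\beta=1/\epsilon-2$ satisfies $|\beta|\le1/M$. With $\Lambda=(1-\eta)\log M$ and $\alpha=\beta/\Lambda$, for all $n\ge1$,*
$$
K_n(\epsilon)\le(2+\beta)\left(\frac1{\Lambda-1}\int_1^{nM}y^{\alpha-1}\,dy+M+5(nM)^\alpha+5\right).
$$

### 3.3 Comparison of the bounds

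Suppose $(1-2\epsilon_n)\ell_n\to t$. In Theorem 3.2, take $M=\log n/(\log\log n)^2$. Then $\beta M\to0$, $M=o(\ell_n)$, and $\alpha\log(nM)\to t/(1-\eta)$. Hence
$$
\limsup_{n\to\infty}\frac{K_n(\epsilon_n)}{\ell_n}\le\int_0^{1/(1-\eta)}e^{ty}\,dy.
$$
As $\eta\to0$, this matches Theorem 2.3 and proves (1.1).

Now fix $\epsilon<1/2$, so that $\beta>0$ and $\epsilon/(1-\epsilon)=1/(1+\beta)<1$. Theorem 2.2 and (2.10) show that $\alpha_-(\epsilon)>0$. Theorems 2.2 and 3.1, together with (2.8), then give (1.2).

For small $\beta$, (2.10) allows $\alpha=(1-\eta)\beta/\log(1/\beta)$ in Theorem 2.2. Theorem 3.2 with $M=1/\beta$ gives $\alpha_+(\epsilon)\le\beta/((1-\eta)\log(1/\beta))$. Since $\eta$ is arbitrary and $\beta\sim2(1-2\epsilon)$, we obtain (1.3).

**Theorem 3.3.** *The asymptotic formula (1.1) holds. For $0<\epsilon<1/2$, the exponents $\alpha_\pm(\epsilon)$ are positive and satisfy (1.2) and (1.3). All these statements remain true if the supremum defining $K_n$ is restricted to real polynomials of degree at most $n$, or if $\kappa_n(p)$ is replaced by $\operatorname{cond}(T_n)$, or both.*

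### 3.4 Connection to numerical errors

The examples of Section 2 satisfy $|p|\ge1-\mu$ in the disc, where $\mu$ may be taken arbitrarily small. Every leading principal submatrix of $T_n$ therefore has unit diagonal and least singular value at least $1-\mu$. These matrices are almost perfectly rank-revealing in Stewart's sense [11]. Nevertheless, no row scaling brings their $\infty$-norm condition number below $\operatorname{cond}(T_n)$.

The effect on accuracy depends on how the error is measured. For real data and unit roundoff $u$, back substitution gives $(T_n+\Delta T_n)\hat C_n=\mathbf e_1$ with $|\Delta T_n|\le\gamma|T_n|$, where $\gamma=(n+1)u/(1-(n+1)u)$ [2, Theorem 8.5]. If $0<\gamma<\epsilon$, then (3.1) implies
$$
\|\hat C_n-C_n\|_2\le\frac\gamma{\epsilon-\gamma}\|C_n\|_2.
$$
Thus the growth of $K_n$ does not enter the 2-norm error of inversion.

It does enter the sum of the coefficient errors. Perturb $p$ to $p_u=1+(1+u)(p-1)$, so that each $b_j$, $j\ge1$, has relative error $u$. The derivative of $1/p_u$ at $u=0$ is $\dot q=q^2-q$. The identity
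$$
q=2-p+p(1-p)\dot q
$$
gives $\|C_n\|_1\le m+m^2\sum_{k\le n}|\dot q_k|$.

It also enters a single coefficient when one series is divided by another. Choose a polynomial $y$ of degree $n$ with $|y_k|=1$ and $c_ky_{n-k}=|c_k|$ for $0\le k\le n$. The derivative of $py/p_u$ at $u=0$ is $(q-1)y$, whose $n$-th coefficient is $\|C_n\|_1-1$. Since $1\le m\le1/\epsilon$, we conclude as follows.

**Theorem 3.4.** *Let $\epsilon(p)\ge\epsilon$, and multiply each $b_j$, $j\ge1$, by $1+u$. To first order in $u>0$, the magnitudes of the changes in $c_0,\ldots,c_n$ add up to at least $(\epsilon^3\kappa_n(p)-1)u$. There is also a fixed numerator whose quotient by $p$ has coefficients bounded by $1$, while the $n$-th coefficient of that quotient changes by at least $(\epsilon\kappa_n(p)-1)u$ to first order.*

These are changes in the exact answers, so a different algorithm cannot remove them.

## 4 Conclusions

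Keeping the $\epsilon$-pseudozeros out of the unit disc controls the 2-norm condition number of power series inversion for every $\epsilon>0$. In the $\infty$-norm, the worst case grows like $2\log n/\log\log n$ at $\epsilon=1/2$ and at least like a positive power of $n$ at each fixed smaller margin. A bound that uses only $n$ and the margin cannot do better, even for real polynomials and after optimal row scaling.

The results are asymptotic, and the exponent at a fixed margin below $1/2$ remains open, as does the equality of $\alpha_-$ and $\alpha_+$. At $\epsilon=1/4$, Theorem 2.2 (with $\tau=0.45$ in the definition of $\Gamma$) and Theorem 3.1 place both between $0.24$ and $0.35$.
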